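# A Short Proof of the Guarantees for Robust Nonlinear Reduced-Order Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictive controller that plans with a reduced-order model must still keep the full system within its constraints. Alora et al. proposed a scheme for this task and stated a theorem on its recursive feasibility, constraint satisfaction, and convergence. We give a short, self-contained proof in their setting: a stable linear part in modal form, a globally Lipschitz nonlinearity, an invariant Lipschitz $C^1$ graph, and a feasible start with a valid error bound. Their terminal assumption needs two repairs, a reversed sign and monotonicity in one tube radius, and we show that the theorem fails if either is omitted. The proof subtracts the integral equations of the tube radii from those of the errors, so that one Grönwall inequality bounds both errors. Convergence of the applied part of the nominal trajectory follows by exchanging a sum and an integral. No comparison theorem, derivative of a norm, or Barbalat lemma is used.

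## I. INTRODUCTION

Models of soft robots, flexible structures, and fluids often have too many states for online optimization. Model predictive control (MPC) then relies on a reduced-order model (ROM), and the discarded states become a source of constraint violations. The robust nonlinear reduced-order MPC (RN-ROMPC) of Alora et al. [1] plans on a spectral submanifold (SSM) and propagates two radii. One bounds the error off the manifold, and the other the error along it. The main result, [1, Thm. 1], asserts that the scheme stays feasible, is safe for the full system, and converges nominally. Its proof rests on five lemmas, two propositions, three uses of the comparison lemma, and a convergence argument whose details are referred to [3].

**Statement of Contributions**: We reprove this theorem for the same optimization problem, radii, and constraint tightening, under the model assumptions of [1] and repaired terminal conditions.

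(i) We derive both error equations by one substitution and bound both errors by one integral inequality.

(ii) We prove convergence directly on the sampling interval. The argument is unaffected by jumps of the nominal state at sampling times.

(iii) We show that the theorem is false as printed. The terminal cost inequality has the wrong sign, and the terminal set must tolerate a decrease of the on-manifold radius. The second repair can always be arranged by enlarging the terminal set.

**Related Work**: Reduced-order MPC with guarantees for linear systems is developed in [4]–[6]. The closest work to ours, and the most streamlined earlier argument we know, is that of Pabon et al. [2]. They prove feasibility and safety for a wider class of ROMs, with a relaxed initial constraint, and address convergence in a remark. Their error bound uses Dini derivatives, a comparison theorem for quasimonotone systems, and a continuation argument. We need none of these, but we do not reprove their more general result.

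The tools used here are classical. Treating the deviation from an invariant graph by variation of constants and Grönwall's inequality is familiar from center manifold theory [7, Ch. 2]. The shifted candidate is the standard one in MPC [8]. Both repaired terminal conditions appear, for a related scheme, in Sasfi et al. [3, Assumption 10]. Integral bounds on a derivative replace Barbalat's lemma in [9], [10].

## II. PRELIMINARIES

**Notation**: We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. The subscripts $\mathrm r$ and $\mathrm n$ select the first $n$ rows and the remaining rows of a vector, a map, or the input matrix. Trajectories are absolutely continuous, and differential equations hold almost everywhere.

### A. System Dynamics

The full system is

$$\dot x=Ax+f(x)+Bu+d,\qquad x=(x_{\mathrm r},x_{\mathrm n})\in\mathbb R^{n_f},\tag{1}$$

with a measurable disturbance satisfying $\|d(t)\|\le\bar d$.

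**Assumption 1** (Modal Form and Lipschitz Nonlinearity). *The matrix $A=\operatorname{diag}(A_{\mathrm r},A_{\mathrm n})$ is Hurwitz and in real modal form, with diagonal blocks $\alpha$ or $\left[\begin{smallmatrix}\alpha&\beta\\-\beta&\alpha\end{smallmatrix}\right]$. The map $f$ is globally $L_f$-Lipschitz.*

Let $\lambda_i$ be the largest real part of an eigenvalue of $A_i$. The exponential of each block is $e^{\alpha t}$ times a rotation, so

$$\|e^{A_it}\|\le e^{\lambda_it}\le1,\qquad t\ge0,\quad i\in\{\mathrm r,\mathrm n\}.\tag{2}$$

The blocks enter the proof only through (2). Its first inequality is equivalent to the bound $v^\top A_iv\le\lambda_i\|v\|^2$ used in [1].

### B. Problem Statement

The input must lie in a compact set $\mathcal U$, and the output $Cx$ must satisfy

$$h_j(Cx(t))\le0,\qquad j=1,\dots,n_h,\quad t\ge0,\tag{3}$$

where $h_j$ is $L_{h_j}$-Lipschitz. The controller measures only $x_{\mathrm r}$, at the times $t_k=k\Delta$ with $\Delta>0$.

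### C. Reduced Order Model

**Assumption 2** (Invariant Graph). *There is a continuously differentiable, $L_\phi$-Lipschitz map $\phi:\mathbb R^n\to\mathbb R^{n_f-n}$ whose graph is invariant under $\dot x=Ax+f(x)$.*

The SSM in [1] is such a graph, with $w_{\mathrm{nl}}=(0,\phi)$ in the notation of that paper. The smoothness and non-resonance conditions imposed there serve to produce the manifold and are not needed again. Define

$$w(\xi)=(\xi,\phi(\xi)),\qquad r_{\mathrm{nl}}(\xi)=f_{\mathrm r}(w(\xi)),\qquad r(\xi)=A_{\mathrm r}\xi+r_{\mathrm{nl}}(\xi),$$

and let $L_r$ and $L_{Cw}$ be Lipschitz constants of $r_{\mathrm{nl}}$ and $Cw$. Differentiating $x_{\mathrm n}=\phi(x_{\mathrm r})$ along the unforced solution through $w(\xi)$ gives

$$\phi'(\xi)\,r(\xi)=A_{\mathrm n}\phi(\xi)+f_{\mathrm n}(w(\xi)).\tag{4}$$

## III. PREDICTION ERROR BOUNDS

The nominal state $z$ and the radii $s,\delta$ of [1] evolve by

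$$\dot z=r(z)+B_{\mathrm r}u,\qquad \dot s=\lambda_{\mathrm n}s+G_{\mathrm n}(s,u),\qquad \dot\delta=\lambda_{\mathrm r}\delta+G_{\mathrm r}(\delta,s),\tag{5}$$

where

$$\begin{aligned}
G_{\mathrm n}(s,u)&=(1+L_\phi)(L_fs+\bar d)+\|B_{\mathrm n}u\|+L_\phi\|B_{\mathrm r}u\|,\\
G_{\mathrm r}(\delta,s)&=L_r\delta+L_fs+\bar d.
\end{aligned}$$

The radii solve linear equations with nonnegative forcing, so they stay nonnegative if they start so. They are meant to bound the errors

$$\tilde x_{\mathrm n}=x_{\mathrm n}-\phi(x_{\mathrm r}),\qquad \tilde x_{\mathrm r}=x_{\mathrm r}-z.$$

We have written (5) so that each radius has the same form as its error: a stable linear term plus a forcing. The two can then be subtracted in integral form.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let (1) and (5) be driven by the same bounded measurable input. If*

$$\|\tilde x_{\mathrm n}\|\le s,\qquad\|\tilde x_{\mathrm r}\|\le\delta\tag{6}$$

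*hold at time $0$, then they hold at all later times.*

*Proof.* Put $p=f(x)-f(w(x_{\mathrm r}))+d$. Since $x-w(x_{\mathrm r})=(0,\tilde x_{\mathrm n})$, we have $\|p\|\le L_f\|\tilde x_{\mathrm n}\|+\bar d$. System (1) reads

$$\dot x_{\mathrm r}=r(x_{\mathrm r})+B_{\mathrm r}u+p_{\mathrm r},\qquad \dot x_{\mathrm n}=A_{\mathrm n}x_{\mathrm n}+f_{\mathrm n}(w(x_{\mathrm r}))+B_{\mathrm n}u+p_{\mathrm n}.$$

Subtract $\dot z$ from the first equation and $\phi'(x_{\mathrm r})\dot x_{\mathrm r}$ from the second. By (4), this gives $\dot{\tilde x}_i=A_i\tilde x_i+g_i$ for $i\in\{\mathrm r,\mathrm n\}$, with

$$\begin{aligned}
g_{\mathrm r}&=r_{\mathrm{nl}}(x_{\mathrm r})-r_{\mathrm{nl}}(z)+p_{\mathrm r}, &\|g_{\mathrm r}\|&\le G_{\mathrm r}(\|\tilde x_{\mathrm r}\|,\|\tilde x_{\mathrm n}\|),\\
g_{\mathrm n}&=B_{\mathrm n}u+p_{\mathrm n}-\phi'(x_{\mathrm r})(B_{\mathrm r}u+p_{\mathrm r}),\quad &\|g_{\mathrm n}\|&\le G_{\mathrm n}(\|\tilde x_{\mathrm n}\|,u).
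\end{aligned}$$

Let $m=\max\{0,\ \|\tilde x_{\mathrm n}\|-s,\ \|\tilde x_{\mathrm r}\|-\delta\}$ measure the violation of (6), and let $K=L_r+(1+L_\phi)L_f$. The two bounds above imply

$$\|g_{\mathrm r}\|-G_{\mathrm r}(\delta,s)\le Km,\qquad \|g_{\mathrm n}\|-G_{\mathrm n}(s,u)\le Km.$$

Write $\tilde x_{\mathrm n}$ and $s$ by variation of constants and subtract. By (2),

$$\|\tilde x_{\mathrm n}(t)\|-s(t)\le e^{\lambda_{\mathrm n}t}\big(\|\tilde x_{\mathrm n}(0)\|-s(0)\big)+\int_0^te^{\lambda_{\mathrm n}(t-\tau)}\big(\|g_{\mathrm n}\|-G_{\mathrm n}(s,u)\big)\,d\tau\le K\int_0^tm\,d\tau.$$

The same line holds for $\tilde x_{\mathrm r}$ and $\delta$, with $\lambda_{\mathrm r}$, $g_{\mathrm r}$, and $G_{\mathrm r}(\delta,s)$. Hence $m(t)\le K\int_0^tm\,d\tau$. The nonnegative function $e^{-Kt}\int_0^tm\,d\tau$ is therefore nonincreasing. It starts at zero, so the continuous function $m$ vanishes identically. ∎

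## IV. ROBUST MPC

Fix a horizon $T_{\mathrm f}\ge\Delta$ and a steady state with $r(\bar z)+B_{\mathrm r}\bar u=0$. The stage cost is $\ell(z,u)=\|z-\bar z\|_Q^2+\|u-\bar u\|_R^2$, with $Q$ and $R$ positive definite. The tightened constraints are

$$h_j(Cw(z))+L_{h_j}\big(L_{Cw}\delta+\|C\|s\big)\le0,\qquad j=1,\dots,n_h.\tag{7}$$

At time $t_k$, given $x_{\mathrm r}(t_k)$ and a number $s_k$, RN-ROMPC solves

$$\begin{aligned}
J_k=\min_{z(0),\,u(\cdot)}\ &\int_0^{T_{\mathrm f}}\ell(z,u)\,d\tau+\ell_{\mathrm f}(z(T_{\mathrm f}))\\
\text{s.t. }\ &\delta(0)=\|x_{\mathrm r}(t_k)-z(0)\|,\quad s(0)=s_k,\\
&\text{(5), (7), and }u\in\mathcal U\text{ on }[0,T_{\mathrm f}],\\
&(z,\delta,s)(T_{\mathrm f})\in\mathcal X_{\mathrm f}.
\end{aligned}\tag{8}$$

The inputs may be taken measurable, piecewise continuous, or *held*. A held input is constant on each sampling interval, and in that case $T_{\mathrm f}$ is a multiple of $\Delta$. As in [1], the algorithm presupposes that the minimum is attained whenever (8) is feasible. It need not be unique.

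**Algorithm 1** (Online operation, [1]). Choose $s_0$. For $k=0,1,\dots$:

1. Measure $x_{\mathrm r}(t_k)$ and take a minimizer $(z_k^\star,\delta_k^\star,s_k^\star,u_k^\star)$ of (8).
2. Apply $u(t_k+\tau)=u_k^\star(\tau)$ for $\tau\in[0,\Delta)$.
3. Set $s_{k+1}=s_k^\star(\Delta)$.

**Assumption 3** (Terminal Ingredients). *The terminal cost $\ell_{\mathrm f}$ is nonnegative. From each point of $\mathcal X_{\mathrm f}\subseteq\mathbb R^n\times\mathbb R^2_{\ge0}$ there is a $\mathcal U$-valued terminal input on $[0,\Delta]$, in the chosen input class, for which the solution of (5) satisfies:*

*i. $(z,\delta,s)(\Delta)\in\mathcal X_{\mathrm f}$;*

*ii. (7) holds on $[0,\Delta]$;*

*iii. $\ell_{\mathrm f}(z(\Delta))-\ell_{\mathrm f}(z(0))\le-\int_0^\Delta\ell(z,u)\,d\tau$.*

*In addition:*

*iv. if $(z,\delta,s)\in\mathcal X_{\mathrm f}$ and $0\le\hat\delta\le\delta$, then $(z,\hat\delta,s)\in\mathcal X_{\mathrm f}$.*

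This is [1, Assumption 6] with two repairs. The minus sign in (iii) is missing there, and (iv) is used without being stated. Nonnegativity of $\ell_{\mathrm f}$ is the usual convention, left implicit in [1], and any lower bound would do.

**Theorem 1.** *Let Assumptions 1–3 hold. Suppose that $s_0\ge\|\tilde x_{\mathrm n}(0)\|$ and that (8) is feasible at $t_0=0$. Then, under Algorithm 1 and for every disturbance bounded by $\bar d$:*

*(a) Problem (8) is feasible at every $t_k$.*

*(b) The constraints (3) and $u(t)\in\mathcal U$ hold for all $t\ge0$.*

*(c) As $k\to\infty$, $z_k^\star\to\bar z$ uniformly on $[0,\Delta]$, and $u_k^\star\to\bar u$ both almost everywhere on $[0,\Delta]$ and in $L^2(0,\Delta)$. For held inputs, the applied input values converge to $\bar u$.*

*Proof.* **Part I. Recursive feasibility:** We show by induction that (8) is feasible at $t_k$ and that $\|\tilde x_{\mathrm n}(t_k)\|\le s_k$. Both hold for $k=0$. If they hold for $k$, Proposition 1 gives

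$$\|\tilde x_{\mathrm n}(t_k+\tau)\|\le s_k^\star(\tau),\qquad\|x_{\mathrm r}(t_k+\tau)-z_k^\star(\tau)\|\le\delta_k^\star(\tau),\qquad\tau\in[0,\Delta].\tag{9}$$

In particular, $\|\tilde x_{\mathrm n}(t_{k+1})\|\le s_{k+1}$.

Extend the minimizer by the terminal input and delete its first $\Delta$ time units. By (i) and (ii), the resulting trajectory $(z,\delta,s,u)$ meets every constraint of (8) at $t_{k+1}$, except possibly the equality for $\delta(0)$. In its place, (9) gives

$$c:=\delta(0)-\|x_{\mathrm r}(t_{k+1})-z(0)\|\ge0.$$

Replace $\delta$ by $\hat\delta(\tau)=\delta(\tau)-c\,e^{(\lambda_{\mathrm r}+L_r)\tau}$. This function solves the same linear equation with the required initial value, and $0\le\hat\delta\le\delta$. Thus (7) still holds, and (iv) preserves the terminal constraint. We have a feasible candidate at $t_{k+1}$.

**Part II. Constraint satisfaction:** At time $t_k+\tau$ with $\tau\in[0,\Delta)$, the bounds (9) give

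$$\|Cx-Cw(z_k^\star)\|\le\|Cx-Cw(x_{\mathrm r})\|+\|Cw(x_{\mathrm r})-Cw(z_k^\star)\|\le\|C\|s_k^\star+L_{Cw}\delta_k^\star.$$

Since $h_j$ is $L_{h_j}$-Lipschitz, (7) implies (3). The input constraint is part of (8).

**Part III. Convergence:** Write $\ell_k(\tau)=\ell(z_k^\star(\tau),u_k^\star(\tau))$. The cost does not involve $\delta$, so (iii) and the candidate from Part I give $J_{k+1}\le J_k-\int_0^\Delta\ell_k\,d\tau$. As $J_k\ge0$, monotone convergence yields

$$\int_0^\Delta\sum_{k=0}^\infty\ell_k\,d\tau=\sum_{k=0}^\infty\int_0^\Delta\ell_k\,d\tau\le J_0<\infty.$$

Hence $\int_0^\Delta\ell_k\,d\tau\to0$, and $\ell_k(\tau)\to0$ for almost every $\tau$. Since $R$ is positive definite, this proves the claims about $u_k^\star$.

Fix one $\sigma\in[0,\Delta]$ with $\ell_k(\sigma)\to0$, so that $z_k^\star(\sigma)\to\bar z$. Because $r$ is Lipschitz and

$$\dot z_k^\star=r(z_k^\star)-r(\bar z)+B_{\mathrm r}(u_k^\star-\bar u),$$

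we have $\|\dot z_k^\star\|^2\le\gamma\,\ell_k$ with a constant $\gamma$ independent of $k$. By the Cauchy–Schwarz inequality,

$$\max_{\tau\in[0,\Delta]}\|z_k^\star(\tau)-z_k^\star(\sigma)\|^2\le\gamma\Delta\int_0^\Delta\ell_k\,d\tau\longrightarrow0.\qquad∎$$

## V. DISCUSSION

### A. Comparison with Earlier Proofs

The table lists what each argument uses. Part of the machinery in [2] serves its greater generality.

| Step | Alora et al. [1] | Pabon et al. [2] | This paper |
|---|---|---|---|
| Error equations | Five lemmas | Oblique projection, then four rates and two forcing bounds | One substitution |
| Error bounds | Derivatives of norms, assumed nonzero; comparison lemma twice | Dini derivatives with a separate zero case; vector comparison theorem; continuation | One Grönwall inequality |
| Feasibility | Shift and comparison lemma | Shift, with a relaxed initial constraint | Shift and an explicit exponential |
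| Convergence | Barbalat's lemma, with details cited | Remark citing the value-decrease argument | Exchange of sum and integral |

Working with integrals removes two technical issues. In Proposition 1, zeros of the errors and discontinuities of the input need no attention. In Part III, the nominal state may jump at every $t_k$, because $z(0)$ is optimized. The uniform continuity required by Barbalat's lemma is therefore not automatic, whereas our argument never joins two sampling intervals.

### B. The Terminal Conditions

Neither repair can be omitted. Without (iv), recursive feasibility can fail (Example 1 in the Appendix). With the sign printed in [1], convergence can fail (Example 2).

Condition (iv) does not restrict the design. Given a set satisfying (i)–(iii), add all points obtained by lowering $\delta$ to a nonnegative value. From a lowered point, the original terminal input produces the same $z$ and $s$ and a smaller nonnegative $\delta$. The enlarged set therefore satisfies (i)–(iv), and every feasible solution of (8) remains feasible.

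Alternatively, one may relax the initial constraint to $\delta(0)\ge\|x_{\mathrm r}(t_k)-z(0)\|$, as in [2], [3]. The shifted trajectory in Part I is then already feasible, and Theorem 1 holds without (iv) by the same proof.

### C. The Meaning of Convergence

The statement in [1] does not specify a mode of convergence. Its proof sums the stage cost over the applied part of each plan, and this is the part covered by (c). The unapplied part need not converge to the steady state (Example 3). For inputs that are not held, "almost everywhere" cannot be replaced by "everywhere", since a minimizer may be altered at a single time.

## VI. CONCLUSION

Under the model assumptions of [1] and the two repairs to its terminal conditions, the guarantees of RN-ROMPC follow from one integral inequality, one shift, and one exchange of sum and integral. The argument keeps the original optimization problem and all of its constants.

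## APPENDIX

The three examples share the data

$$A=\operatorname{diag}(-2,-5),\quad f=0,\quad\phi=0,\quad B=(0,1)^\top,\quad C=I,\quad h(y)=\|y\|-10,\quad\mathcal U=\{0,1\}.$$

We take $n=1$, $\bar d=3$, $d\equiv0$, and all Lipschitz constants equal to $1$. Inputs are held, $T_{\mathrm f}=2\Delta$, $\ell=z^2+(u-\bar u)^2$, and $\ell_{\mathrm f}=0$. Both values $\bar u\in\mathcal U$ form a steady state with $\bar z=0$. Equations (5) and (7) become

$$\dot z=-2z,\qquad\dot s=-3s+6+u,\qquad\dot\delta=-\delta+s+3,\qquad|z|+\delta+s\le10.$$

Each terminal set below requires $z(T_{\mathrm f})=0$, which forces $z\equiv0$.

**Example 1** (No monotonicity). Let $\bar u=0$ and $\mathcal X_{\mathrm f}=\{(0,5,2)\}$, with terminal input $0$. This point is an equilibrium, so (i)–(iii) hold with either sign in (iii). Start from $x(0)=(5,0)$ and $s_0=2$. The conditions $s(0)=s(T_{\mathrm f})=2$ force $u\equiv0$ and $s\equiv2$. Then $\delta(T_{\mathrm f})=5$ forces $\delta\equiv5$. Thus $s_1=2$, and at both $t_0$ and $t_1$ Problem (8) is feasible exactly when $|x_{\mathrm r}|=5$. This holds at $t_0$ and fails at $t_1$, where $x_{\mathrm r}=5e^{-2\Delta}$.

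**Example 2** (The printed sign). Let $\bar u=1$ and $\mathcal X_{\mathrm f}=\{0\}\times[0,5]\times\{2\}$, with terminal input $0$. Conditions (i), (ii), and (iv) hold. So does the printed version of (iii), which reads $0\le\int_0^\Delta\ell\,d\tau$. Start from $x(0)=0$ and $s_0=2$. At every step the only feasible input is $u\equiv0$, so $u_k^\star$ does not converge to $\bar u$.

**Example 3** (The unapplied part). Let $\bar u=1$ and $\mathcal X_{\mathrm f}=\{0\}\times[0,6]\times[0,\tfrac73]$, with terminal input $1$. All of Assumption 3 holds. Start from $x(0)=0$ and $s_0=\tfrac73+\varepsilon$, where $0<\varepsilon\le(1-e^{-3\Delta})/3$. The input sequence $(1,1)$ leaves $s(T_{\mathrm f})>\tfrac73$ and is infeasible, so every feasible input costs at least $\Delta$. The sequence $(1,0)$ costs exactly $\Delta$. It is feasible, since it keeps $s\le\tfrac83$ and $\delta\le6$, and

$$s(T_{\mathrm f})=\tfrac73+\varepsilon e^{-6\Delta}-\tfrac13\big(1-e^{-3\Delta}\big)\le\tfrac73.$$

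Applying its first entry leaves $x_{\mathrm r}=0$ and replaces $\varepsilon$ by $\varepsilon e^{-3\Delta}$. Hence $(1,0)$ is a minimizer at every step. Its applied entry equals $\bar u$, while its second entry never does.

## REFERENCES

[1] J. I. Alora, L. A. Pabon, J. Köhler, M. Cenedese, E. Schmerling, M. N. Zeilinger, G. Haller, and M. Pavone, "Robust nonlinear reduced-order model predictive control," in *Proc. IEEE Conf. on Decision and Control*, 2023, pp. 4798–4805. arXiv:2309.05746.

[2] L. Pabon, J. Köhler, R. Kasichainula, and M. Pavone, "Full-order safety for nonlinear reduced-order MPC," arXiv:2610.19250, 2026.

[3] A. Sasfi, M. N. Zeilinger, and J. Köhler, "Robust adaptive MPC using control contraction metrics," *Automatica*, 2023. arXiv:2209.11713.

[4] M. Löhning, M. Reble, J. Hasenauer, S. Yu, and F. Allgöwer, "Model predictive control using reduced order models: Guaranteed stability for constrained linear systems," *Journal of Process Control*, 2014.

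[5] J. Lorenzetti, A. McClellan, C. Farhat, and M. Pavone, "Linear reduced-order model predictive control," *IEEE Trans. on Automatic Control*, pp. 5980–5995, 2022.

[6] J. Köhler, C. Scholz, and M. Zeilinger, "Robust reduced-order model predictive control using peak-to-peak analysis of filtered signals," arXiv:2511.03002, 2025.

[7] J. Carr, *Applications of Centre Manifold Theory*. Springer, 1981.

[8] J. B. Rawlings, D. Q. Mayne, and M. Diehl, *Model Predictive Control: Theory, Computation, and Design*, 2nd ed. Nob Hill, 2017.

[9] G. Tao, "A simple alternative to the Barbălat lemma," *IEEE Trans. on Automatic Control*, 1997.

[10] B. Farkas and S.-A. Wegner, "Variations on Barbălat's lemma," *American Mathematical Monthly*, 2016. arXiv:1411.1611.
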